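# A short proof of the Arutyunov–Izmailov theorem on tangent vectors at abnormal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov and Izmailov found a sufficient condition for a vector to be tangent to the zero set of a $C^4$ mapping from a Banach space to $\mathbf R^l$, with no assumption of normality or 2-regularity. We give a short self-contained proof of their theorem. In place of the theory of second-order optimality conditions at abnormal points, we minimize one explicit function.

*Keywords:* Contingent cone; Zero set; Abnormal point; Index of a quadratic form; Penalty function

## 1. Introduction

Let $X$ be a real Banach space, and let $\bar x\in S\subset X$. A vector $d$ is *tangent* to $S$ at $\bar x$ if $\bar x+t_nd^n\in S$ for some vectors $d^n\to d$ and positive numbers $t_n\to0$. Such vectors form the *contingent cone* $T_S(\bar x)$. They are the directions along which optimality is tested in constrained problems, and they detect branches of solutions in bifurcation problems. One therefore wants to recognize them from the equations defining $S$.

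Our setting is
$$S=\{x\in X\mid F(x)=0\},$$
where $F:X\to\mathbf R^l$ is four times continuously differentiable near $\bar x\in S$. Write $F_j=F^{(j)}(\bar x)$, let $R$ be the orthogonal projector of $\mathbf R^l$ onto $\operatorname{im}F_1$, and put $P=I-R$. Every tangent vector lies in
$$T(\bar x)=\{d\in X\mid F_1d=0,\ PF_2[d,d]=0\}.$$
At a *normal* point, where $F_1$ is onto, Lyusternik's theorem gives $T_S(\bar x)=\ker F_1$. At an abnormal point, a vector $d\in T(\bar x)$ is still tangent if the operator $\xi\mapsto F_1\xi+PF_2[d,\xi]$ is onto. This is the *2-regularity* condition of Tretyakov [11] and Avakov [8]. The following example from [5] shows its limits.

**Example 1.1.** For $F(x)=x_1^2-x_2^3$ on $\mathbf R^2$ and $\bar x=0$, both vectors $(0,\pm1)$ belong to $T(\bar x)$, and 2-regularity fails for both. Only $(0,1)$ is tangent.

Arutyunov and Izmailov [5, Theorem 3.1] obtained a sufficient condition for tangency that covers such cases. They substitute $\bar x+t(d+x)$ into $F$, cancel powers of $t$, and apply Arutyunov's second-order necessary conditions [2,3] to the problem of maximizing $t$ under the resulting constraints. The difficulty lies in those conditions, which are proved by the perturbation method. In outline, a penalty argument and a passage to the limit in subspaces of bounded codimension produce one multiplier. That result is then applied to a family of perturbed problems, and a further limit gives the inequality along a prescribed direction. See [4] for a survey, and [1, Chapter 20] for a related open mapping theorem under an index condition, proved through regular zeros of quadratic mappings.

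We prove the theorem of [5] in full, using only calculus, compactness and linear algebra. Two changes shorten the argument.

First, we minimize the component of the residual along a suitable unit vector $e$, and penalize only the other $l-1$ components. The resulting multiplier $\mu$ satisfies $\langle\mu,e\rangle=1$. This identity keeps the multiplier away from zero, gives the inequality along the prescribed direction, and is the key to the codimension bound. All the conditions thus come from the same minimizer, and the second layer of perturbed problems disappears.

Second, we test the codimension bound on each fixed $l$-dimensional subspace. We then need limits only of unit vectors, and none of subspaces.

The remaining ingredients are known. The substitution is that of [5]. The penalty approach to multipliers is classical; see McShane [10] and, for second-order conditions, Auslender [7]. The quartic localizing term, the comparison with a point on the prescribed direction, and the reduction to finite dimensions by the finite intersection property come from Arutyunov's method [2,3]. Our proof also allows a smaller cone of multipliers than [5, Theorem 3.1] does. Refinements of this kind are known for abnormal extremal problems [6,9], and we claim no priority for this gain.

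Section 2 contains the minimization argument, and Section 3 applies it to tangent vectors. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean inner products and norms, and $F_j[u]^j$ for $F_j[u,\dots,u]$. The subscripts $x$ and $t$ denote partial derivatives.

## 2. Second-order conditions for the absence of zeros

Let $G$ be a mapping into $\mathbf R^l$ that is twice continuously differentiable near the origin of $X\times\mathbf R$, with $G(0)=0$. Write its Taylor expansion as
$$G(x,t)=Ax+t\eta+q(x,t)+o(\|x\|^2+t^2),\tag{1}$$
so that $A=G_x(0)$, $\eta=G_t(0)$ and $q(z)=\frac12G''(0)[z,z]$.

**Theorem 2.1.** *Suppose that $G(x,t)\ne0$ for all $(x,t)$ near the origin with $t>0$. Then for every $(\xi,\tau)\in X\times\mathbf R$ with $A\xi+\tau\eta=0$ there exist a unit vector $\lambda\in\mathbf R^l$ and a linear subspace $L\subset X$ such that*
$$\lambda\perp\operatorname{im}A,\qquad\langle\lambda,\eta\rangle\ge0,\qquad\langle\lambda,q(\xi,\tau)\rangle\ge0,\tag{2}$$
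$$L\subset\ker A,\qquad\operatorname{codim}L\le l-1,\qquad\langle\lambda,q(h,0)\rangle\ge0\quad\forall h\in L.\tag{3}$$

**Proof.** Since $q$ is even, we may assume that $\tau\ge0$. In Steps 1 and 2 we find a unit vector $\lambda$ satisfying (2) and the following property:

> (P) Every $l$-dimensional subspace $V\subset X$ contains a vector $h\neq0$ with $Ah=0$ and $\langle\lambda,q(h,0)\rangle\ge0$.

Step 3 derives (3) from (P).

*Step 1: $X$ is finite-dimensional.* Give $X$ a Euclidean norm, and $X\times\mathbf R$ the product Euclidean norm. Fix $\rho>0$ such that $G$ is $C^2$ near the ball $|z|\le\rho$ and has no zeros $z=(x,t)$ in this ball with $t>0$. For small $\varepsilon>0$, put
$$p=(\varepsilon\xi,\ \varepsilon\tau+\varepsilon^3).$$
Then $G(p)\ne0$, and (1) together with $A\xi+\tau\eta=0$ gives
$$G(p)=\varepsilon^2q(\xi,\tau)+o(\varepsilon^2).\tag{4}$$
Let $e=G(p)/|G(p)|$, and decompose
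$$G(z)=a(z)e+b(z),\qquad a(z)\in\mathbf R,\quad b(z)\perp e.$$
The set
$$K=\{z=(x,t)\mid |z|\le\rho,\ t\ge\varepsilon^3,\ a(z)\ge0\}$$
is compact, contains $p$, and contains no zero of $G$. We can therefore choose $k>0$ such that
$$k|G|^2>\gamma:=|G(p)|+|p|^4\quad\text{on }K.$$
Consider the function
$$f(z)=a(z)+k|b(z)|^2+|z|^4,$$
and from now on let $z$ denote a point at which $f$ attains its minimum over $K$. The objects $e,a,b,k,\gamma,z$ all depend on $\varepsilon$.

Since $b(p)=0$, we have $f(z)\le f(p)=\gamma$. Hence $|z|^4\le\gamma$, and $z\to0$ as $\varepsilon\to0$. Moreover $a(z)>0$, because $a(z)=0$ would give $f(z)\ge k|G(z)|^2>\gamma$. For small $\varepsilon$, the point $z$ is thus a local minimizer of $f$ on the half-space $t\ge\varepsilon^3$. Consequently,
$$f_x(z)=0,\qquad f_t(z)\ge0,\qquad f_{xx}(z)[h,h]\ge0\quad\forall h\in X.$$

Put $\mu=e+2kb(z)$, and note that
$$\langle\mu,e\rangle=1.\tag{5}$$
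For $w\in X\times\mathbf R$, differentiation gives
$$\begin{aligned}f'(z)w&=\langle\mu,G'(z)w\rangle+4|z|^2\langle z,w\rangle,\\ f''(z)[w,w]&=\langle\mu,G''(z)[w,w]\rangle+2k|b'(z)w|^2+4|z|^2|w|^2+8\langle z,w\rangle^2.\end{aligned}$$
It follows that, for every unit vector $h\in X$,
$$|\langle\mu,G_x(z)h\rangle|\le4|z|^3,\qquad\langle\mu,G_t(z)\rangle\ge-4|z|^3,\tag{6}$$
$$\langle\mu,G_{xx}(z)[h,h]\rangle\ge-12|z|^2\quad\text{if }b_x(z)h=0.\tag{7}$$

By (5), $|\mu|\ge1$. Fix a sequence of values $\varepsilon\to0$ along which $\mu/|\mu|$ converges to a unit vector $\lambda$. Dividing (6) by $|\mu|$ and passing to the limit, we obtain the first two relations in (2). By (5) again, $\langle\mu,G(p)\rangle=|G(p)|>0$. Dividing this by $\varepsilon^2|\mu|$ and using (4), we obtain the third.

To check (P), let $V\subset X$ have dimension $l$. The operator $b_x(z)$ takes values in the $(l-1)$-dimensional space $e^\perp$, so it annihilates some unit vector $h_\varepsilon\in V$. Then $G_x(z)h_\varepsilon$ is a multiple of $e$, and (5) and (6) yield
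$$|G_x(z)h_\varepsilon|=|\langle\mu,G_x(z)h_\varepsilon\rangle|\le4|z|^3\to0.$$
Along a subsequence, $h_\varepsilon$ converges to a unit vector $h\in V$, and so $Ah=0$. Dividing (7) by $|\mu|$ and passing to the limit gives $\langle\lambda,q(h,0)\rangle\ge0$. This proves (P).

*Step 2: $X$ is arbitrary.* For a finite-dimensional subspace $E\subset X$ containing $\xi$, let $\Lambda_E$ be the set of unit vectors $\lambda$ that satisfy (2) and (P) for the restriction of $G$ to $E\times\mathbf R$. By Step 1, $\Lambda_E$ is nonempty. It is closed, since $h$ in (P) can be taken in the compact unit sphere of $V\cap\ker A$. Also,
$$\Lambda_{E_1+\dots+E_n}\subset\Lambda_{E_1}\cap\dots\cap\Lambda_{E_n}.$$
By compactness of the unit sphere of $\mathbf R^l$, all the sets $\Lambda_E$ have a common point $\lambda$. Every finite-dimensional subspace of $X$ lies in some $E$, so $\lambda$ satisfies (2) and (P) in $X$.

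*Step 3: construction of $L$.* Let $\beta$ be the symmetric bilinear form on $X$ with $\beta(h,h)=\langle\lambda,q(h,0)\rangle$, and let $W$ be a complement of $\ker A$ in $X$. Suppose that $\beta$ is negative definite on a finite-dimensional subspace $N\subset\ker A$. Since $(N\oplus W)\cap\ker A=N$, the space $N\oplus W$ contains no vector $h$ as in (P). Therefore
$$\dim N+\dim W\le l-1.$$
Choose such an $N$ of the largest dimension, possibly $N=\{0\}$, and set
$$L=\{h\in\ker A\mid\beta(h,v)=0\ \ \forall v\in N\}.$$
Then $\operatorname{codim}L\le\dim W+\dim N\le l-1$. If some $h\in L$ had $\beta(h,h)<0$, then $h\notin N$ and $\beta$ would be negative definite on $N\oplus\mathbf Rh$, contrary to the choice of $N$. Hence (3) holds. □

## 3. Tangent vectors

We return to the set $S=F^{-1}(0)$. For a fixed $d\in T(\bar x)$, define
$$A\xi=F_1\xi+PF_2[d,\xi],\qquad\eta=\tfrac12RF_2[d]^2+\tfrac16PF_3[d]^3,\tag{8}$$
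$$q(\xi,\tau)=\tfrac12PF_2[\xi]^2+\tau RF_2[d,\xi]+\tfrac\tau2PF_3[d,d,\xi]+\tfrac{\tau^2}6RF_3[d]^3+\tfrac{\tau^2}{24}PF_4[d]^4.\tag{9}$$
In [5], $A$ is denoted by $(\partial\Phi/\partial d)(\bar x,d)$ and $\eta$ by $\eta(d)$.

Two cones of multipliers are introduced in [5]. Both consist of nonzero vectors $\lambda\perp\operatorname{im}A$ with $\langle\lambda,\eta\rangle\ge0$. Such a vector belongs to $\mathcal Y_l$ if there is a linear subspace $\Pi\subset X\times\mathbf R$ with $\operatorname{codim}\Pi\le l$ and
$$Ah+\sigma\eta=0,\qquad\langle\lambda,q(h,\sigma)\rangle\ge0\qquad\forall(h,\sigma)\in\Pi.$$
It belongs to $\tilde{\mathcal Y}_{l-1}$ if there is a linear subspace $L\subset X$ satisfying (3). Taking $\Pi=L\times\{0\}$ shows that
$$\tilde{\mathcal Y}_{l-1}\subset\mathcal Y_l.\tag{10}$$

For $\mathcal Y=\mathcal Y_l$, the next statement is exactly [5, Theorem 3.1].

**Theorem 3.1.** *Let $X$ be a Banach space, let $F:X\to\mathbf R^l$ be four times continuously differentiable near $\bar x\in S$, and let $d\in T(\bar x)$. Let $\mathcal Y$ be either of the cones $\mathcal Y_l$ and $\tilde{\mathcal Y}_{l-1}$. Suppose that $\mathcal Y=\emptyset$, or that some $(\xi,\tau)\in X\times\mathbf R$ satisfies*
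$$A\xi+\tau\eta=0,\qquad\langle\lambda,q(\xi,\tau)\rangle<0\quad\forall\lambda\in\mathcal Y.\tag{11}$$
*Then $d\in T_S(\bar x)$.*

**Proof.** If $\mathcal Y=\emptyset$, then (11) holds with $(\xi,\tau)=(0,0)$. We may therefore assume (11) in both cases.

For $(x,t)$ near the origin, put $u=d+x$ and
$$G(x,t)=\int_0^1\Big(RF'(\bar x+stu)u+(1-s)PF''(\bar x+stu)[u,u]\Big)\,ds.$$
This mapping is $C^2$ because $F$ is $C^4$. Since $F(\bar x)=0$ and $PF_1=0$, Taylor's formula with integral remainder, applied to $RF$ and to $PF$, gives
$$F(\bar x+t(d+x))=t\,RG(x,t)+t^2PG(x,t).\tag{12}$$
Expanding the integrand in $t$, we find, uniformly for bounded $u$,
$$\begin{aligned}G(x,t)={}&F_1u+\tfrac t2RF_2[u]^2+\tfrac{t^2}6RF_3[u]^3\\&+\tfrac12PF_2[u]^2+\tfrac t6PF_3[u]^3+\tfrac{t^2}{24}PF_4[u]^4+o(t^2).\end{aligned}$$
Substitute $u=d+x$ and collect terms by their degree in $(x,t)$. The constant term $F_1d+\frac12PF_2[d]^2$ vanishes because $d\in T(\bar x)$. The linear terms are $Ax+t\eta$, and the quadratic terms are $q(x,t)$. Thus (1) holds with $A$, $\eta$ and $q$ given by (8) and (9).

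Suppose that $d\notin T_S(\bar x)$. By (12), $G$ has no zeros near the origin with $t>0$. Theorem 2.1 then provides $\lambda\in\tilde{\mathcal Y}_{l-1}$ with $\langle\lambda,q(\xi,\tau)\rangle\ge0$. By (10), $\lambda\in\mathcal Y$, which contradicts (11). □

The choice $\mathcal Y=\tilde{\mathcal Y}_{l-1}$ and $\tau=0$ gives a test involving only three derivatives of $F$.

**Corollary 3.1.** *Let $F$ be four times continuously differentiable near $\bar x\in S$, and let $d\in T(\bar x)$. If $\tilde{\mathcal Y}_{l-1}=\emptyset$, or if some $\xi\in\ker A$ satisfies $\langle\lambda,PF_2[\xi,\xi]\rangle<0$ for all $\lambda\in\tilde{\mathcal Y}_{l-1}$, then $d\in T_S(\bar x)$.*

This contains both corollaries in [5]. The first of them assumes in addition that $\eta\notin\operatorname{im}A$. The second uses the larger cone obtained by allowing $\operatorname{codim}L\le l$ in (3).

**Example 3.1.** In Example 1.1, take $d=(0,1)$. Then $A=0$, $\eta=-1$ and $q(h,0)=h_1^2$. Since $l=1$, condition (3) forces $L=X$. An element of $\tilde{\mathcal Y}_0$ would have to be negative, by the sign of $\eta$, and positive, by (3). Hence this cone is empty and $d$ is tangent.

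**Example 3.2.** Let $F(x)=x_1^2-x_2^2+x_3^5$ on $\mathbf R^3$, $\bar x=0$ and $d=(0,0,1)$. Then $A=0$, $\eta=0$ and $q(h,\sigma)=h_1^2-h_2^2$. The subspaces $\Pi=\{h_2=0\}$ and $\Pi=\{h_1=0\}$ show that $\mathcal Y_1$ contains both $1$ and $-1$, so (11) cannot hold for $\mathcal Y=\mathcal Y_1$. However, $\tilde{\mathcal Y}_0=\emptyset$ because $q(\cdot,0)$ is indefinite, and Corollary 3.1 shows that $d$ is tangent.

Finally, Theorem 2.1 also recovers the necessary conditions from [2,3] on which [5] relies. Let $\bar x$ be a local minimizer of $\varphi$ subject to $F(x)=0$, where $\varphi$ and $F$ are $C^2$ near $\bar x$. The mapping
$$G(x,t)=\big(\varphi(\bar x+x)-\varphi(\bar x)+t,\ F(\bar x+x)\big)\in\mathbf R^{l+1}$$
has no zeros near the origin with $t>0$. Given $\xi\in\ker F'(\bar x)$, apply Theorem 2.1 with $\tau=-\varphi'(\bar x)\xi$. It yields $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$ such that $\lambda_0\varphi+\langle\lambda,F\rangle$ is stationary at $\bar x$. The Hessian of this function at $\bar x$ is nonnegative on $\xi$ and on a subspace of $\ker F'(\bar x)$ whose codimension in $X$ is at most $l$.

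## References

[1] A.A. Agrachev, Yu.L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, Berlin, 2004.

[2] A.V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998) 4341–4365.

[3] A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer Academic, Dordrecht, 2000.

[4] A.V. Arutyunov, Smooth abnormal problems in extremum theory and analysis, Russian Math. Surveys 67 (2012) 403–457.

[5] A.V. Arutyunov, A.F. Izmailov, Tangent vectors to a zero set at abnormal points, J. Math. Anal. Appl. 289 (2004) 66–76.

[6] A.V. Arutyunov, D.Yu. Karamzin, Necessary optimality conditions for abnormal problems with geometric constraints, Zh. Vychisl. Mat. Mat. Fiz. 47 (2007) 364–375 (in Russian).

[7] A. Auslender, Penalty methods for computing points that satisfy second order necessary conditions, Math. Programming 17 (1979) 229–238.

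[8] E.R. Avakov, Extremum conditions for smooth problems with equality-type constraints, USSR Comput. Math. Math. Phys. 25 (1985) 24–32.

[9] E.R. Avakov, A.V. Arutyunov, D.Yu. Karamzin, An investigation of smooth maps in a neighbourhood of an abnormal point, Izv. Math. 78 (2014) 213–250.

[10] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

[11] A.A. Tretyakov, Necessary and sufficient conditions for optimality of $p$-th order, USSR Comput. Math. Math. Phys. 24 (1984) 123–127.
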